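# Probabilistic planning with clear preferences: a short proof of termination and conditional optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must act in a partially known environment can often say in advance which discoveries would be good news. The PPCP algorithm of Likhachev and Stentz uses this to build a contingent plan from deterministic searches, each of which forgets the good news received so far.

We give a short, self-contained proof of its main guarantees. The setting is a finite problem with positive costs, perfect sensing and independent hidden variables, at most one of which controls each action. The heuristics are consistent, and the initial estimates are optimistic and are not lowered by forgetting. PPCP then terminates, and its policy costs no more than the value of a forgetful version of the problem. The policy is optimal if the preferences are clear and some optimal policy never acts on a variable already known to have its preferred value. The proof deletes one redundant term from the search, after which an invariant and a counting argument suffice. An example shows that the second condition on the initial estimates, which the original paper states only for an intermediate result, cannot be dropped.

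## 1. Introduction

A delivery robot may have to choose a corridor without knowing which doors are locked. A driver may have to choose a valley without knowing which passes are open. A good plan must provide for what the agent will learn on the way, and the number of possible states of knowledge is exponential in the number of unknowns.

In both examples each unknown has an evident best value. Likhachev and Stentz [1,2] call this a *clear preference*, and their PPCP algorithm exploits it by searching only over the observable part of the state. Their main result, Theorems 6 and 7 of [1], says that PPCP terminates, bounds the cost of its policy, and gives a condition under which that policy is optimal. They derive it from four auxiliary theorems, which [1] sketches and a technical report [3] proves.

One source of difficulty is feedback: a search reads estimates that the following update overwrites. We show that the term responsible is inactive and can be deleted from the analysis. A search then reads only states that have received strictly more bad news than its own. Consequently, a state that has been repaired stays repaired until a state with more bad news is updated, and termination follows by counting. The remaining ingredient is the invariant that each estimate is at most what a fresh search would return. It yields both the cost bound and the optimality condition through one comparison lemma.

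We use no result of [1] or [3], and we prove what we need about A* directly. Our assumptions are those of [1], including one condition on the initial estimates that appears there as a hypothesis of Theorem 4 but is not repeated in Theorem 6. We were unable to consult [3], so our comparisons are with the argument published in [1]. We know of no other proof.

Sections 2 and 3 define the problem and clear preferences. Section 4 presents the algorithm, an example and the proof. Section 5 extends the proof to two variants, and Sections 6 and 7 discuss related work and conclude.

## 2. Planning with missing information

**The model.** There are finitely many observable states $S$, including $S_{\rm start}$ and $S_{\rm goal}$. Each has finitely many actions, and the goal has none. There are independent hidden variables $h_1,\dots,h_m$. Each takes finitely many values, all with positive probability, and one of these values is called $b$.

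Each action is controlled by at most one variable, although a variable may control many actions. The value of that variable determines the action's destination and its positive, finite cost. Executing the action reveals the value.

**Belief states.** A belief state $X=[S(X);H(X)]$ records the observable state and, for each variable, either its value or the symbol $u$ for "unknown". All variables are unknown in $X_{\rm start}$. We call $X$ a goal state if $S(X)=S_{\rm goal}$.

An action $a$ leads from $X$ to a successor $Y$ with probability $P_{X,a}(Y)$ and cost $c(X,a,Y)$. If its controlling variable is unknown, there is one successor for each value, and we write $Xa$ for the successor in which the value is $b$. Otherwise there is a single successor, which we also write $Xa$. We call $Xa$ the *preferred successor* and put $c(X,a)=c(X,a,Xa)$.

**Policies.** A state is *on* a policy if the policy reaches it from $X_{\rm start}$ with positive probability. The cost of a policy is its expected total cost from $X_{\rm start}$. This is infinite if the policy assigns no action to some non-goal state on it. Let $v^*(X)$ be the minimum expected cost from $X$.

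We use the standard facts [4] that an optimal policy exists and that, if its cost is finite, its action $a$ at each non-goal state $X$ on it satisfies

$$v^*(X)=\sum_Y P_{X,a}(Y)\bigl(c(X,a,Y)+v^*(Y)\bigr). \tag{1}$$

All value functions take values in $[0,\infty]$, and an empty minimum is $\infty$.

## 3. Clear preferences and forgetting

**Definition 1** ([1]). The preferences are *clear* if, for every belief state $X$, action $a$ and successor $Y$,

$$c(X,a)+v^*(Xa)\le c(X,a,Y)+v^*(Y).$$

**Rank and routes.** The *rank* $r(X)$ is the number of variables known at $X$ to have a value other than $b$. The preferred successor has rank $r(X)$, and every other successor has rank $r(X)+1$. A *route* from $X$ is a sequence of actions that leads from $X$ to a goal state through preferred successors. Let $d(X)$ be the least total cost of such a route.

**Forgetting.** Let $X^u$ be $X$ with every $b$ erased, that is, replaced by $u$. Then $(X^u)^u=X^u$ and $r(X^u)=r(X)$. Two further facts are immediate from the model.

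- **(U1)** $c(X^u,a)=c(X,a)$ and $(X^ua)^u=(Xa)^u$.
- **(U2)** If the variable controlling $a$ is erased in passing from $X$ to $X^u$, then $Xa$ is the only successor of $X$ under $a$. Otherwise $Y\mapsto Y^u$ is a bijection from the non-preferred successors of $X$ to those of $X^u$, and it preserves probabilities and costs.

**The backup.** Given estimates $v$ and a new estimate $t$ for the preferred successor, PPCP evaluates an action by

$$Q_v(X,a,t)=\sum_Y P_{X,a}(Y)\max\bigl\{c(X,a,Y)+v(Y),\ c(X,a)+t\bigr\}. \tag{2}$$

The *forgetful value* $v^u$ is zero at goal states and elsewhere satisfies

$$v^u(X)=\min_a Q_{v^u}\bigl(X^u,a,v^u(X^ua)\bigr). \tag{3}$$

A solution exists because the right side is monotone in $v^u$. Our bound will hold for every solution.

## 4. The PPCP algorithm

### 4.1. Repeated searches

PPCP maintains estimates $v(X)$ and a partial policy $besta(X)$. Let

$$E(X)=\sum_Y P_{X,a}(Y)\bigl(c(X,a,Y)+v(Y)\bigr),\qquad a=besta(X),$$

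with $E(X)=\infty$ if the pointer is undefined. A *violator* is a non-goal state on the current policy with $v(X)<E(X)$.

Each iteration runs a backward search for a *pivot* $X_p$. The *nodes* of this search are the states $[S;H(X_p^u)]$, one for each observable state $S$. Action $a$ is an edge from node $X$ to node $(Xa)^u$. The search keeps a value $g$ and a pointer $act$ at each node, and it uses a heuristic $heur$. Evaluating any of these at a belief state $X$ means evaluating it at the node $X^u$.

The heuristic is *consistent* if

$$heur(X_p)=0,\qquad heur(Xa)\le heur(X)+c(X,a)$$

for all nodes $X$ and actions $a$. We write $\mu$ for the current minimum of $g+heur$ over *OPEN*.

```
procedure ComputePath(Xp)
 1  g = 0 on goal nodes, g = ∞ on other nodes, OPEN = {goal nodes}
 2  while g(Xp) > μ
 3      remove from OPEN a node Z with g(Z) + heur(Z) = μ
 4      for each node X and action a with (Xa)^u = Z
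 5          q = Q_v(X, a, g(Z))
 6          if q < g(X): g(X) = q, act(X) = a, insert X into OPEN

procedure UpdateMDP(Xp)
 7  if g(Xp) = ∞: v(Xp) = v(Xp^u) = ∞, erase besta(Xp), return
 8  X = Xp
 9  while X is not a goal state
10      a = act(X), besta(X) = a, v(X) = v(X^u) = g(X), X = Xa

procedure Main()
11  v = v0, all besta pointers undefined, Xp = Xstart
12  ComputePath(Xp), UpdateMDP(Xp)
13  if a violator exists, let Xp be any violator and go to line 12
```

**Fig. 1.** PPCP [1, Fig. 6] in our notation. We have added line 7 to handle a search that finds no route of finite value, a case left unspecified in [1].

**Initial estimates.** We assume that, for every $X$,

- **(I1)** $0\le v_0(X)\le d(X)$;
- **(I2)** $v_0(X)\le v_0(X^u)$.

In [1], $v_0(X)$ is required to be at most the distance to the goal when all variables equal $b$. If only the unknown variables are meant, this is (I1). If the known variables are also reset, it implies (I1) under clear preferences.

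To see this, note that $d(X)$ is the distance to the goal in a fully known environment $H$, namely $H(X)$ with its unknown variables set to $b$. It suffices to show that changing one variable $h_i$ of such an environment to $b$ cannot increase a distance. Follow a shortest path in $H$ up to its first action controlled by $h_i$; if there is none, the whole path survives the change. At that point apply Definition 1 to the belief state that knows all of $H$ except $h_i$. It says that the rest of the path can be replaced in the changed environment at no greater cost.

Condition (I2) is the hypothesis of [1, Theorem 4]. It holds whenever $v_0$ depends only on $S(X)$, as it does for the initializations used in [1].

### 4.2. Example

The following example shows that termination can fail without (I2). There are two variables, each with values $b$ and $x$, and $P(h_1=b)=2/3$, $P(h_2=b)=1/2$. Each of the states $S_0=S_{\rm start}$, $S_1$ and $S_2$ has one action, of cost 1.

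- The action at $S_0$ reveals $h_1$ and leads to $S_1$.
- The action at $S_1$ reveals $h_2$. It leads to the goal if $h_2=b$ and to $S_2$ otherwise.
- The action at $S_2$ leads to the goal.

The preferences are clear. Let $heur=0$, and let $v_0=0$ except for $v_0([S_2;b,x])=1$. This satisfies the initialization rule of [1] under either reading.

The first iteration assigns the value 1 to $X=[S_1;b,u]$, because the search reads $v([S_2;u,x])=0$. The test for violators reads $v([S_2;b,x])=1$ instead, and finds $E(X)=3/2$. Choosing $X$ as pivot changes nothing, so it can be chosen forever. It is even the most probable violator, which is the choice recommended in [1].

Replacing $v_0(X)$ by $\min\{v_0(X),v_0(X^u)\}$ always restores (I2) and preserves (I1).

### 4.3. Theoretical properties

The feedback in PPCP comes from the term $v(Xa)$ in (2). We remove it. For $X=X^u$, define

$$F_v(X,a,t)=P_{X,a}(Xa)\bigl(c(X,a)+t\bigr)+\sum_{Y\ne Xa}P_{X,a}(Y)\max\bigl\{c(X,a,Y)+v(Y),\ c(X,a)+t\bigr\}.$$

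For other $X$, put $F_v(X,a,t)=F_v(X^u,a,t)$. By inspection:

- **(F1)** $F_v(X,a,t)$ is non-decreasing in $v$ and $t$, is at least $c(X,a)+t$, and reads $v$ only at rank $r(X)+1$.
- **(F2)** $F_v(X,a,t)\le Q_v(X^u,a,t)$, with equality if $v(X^ua)\le t$.

Give a route $a_0,\dots,a_{k-1}$ through the states $X_0,\dots,X_k$ the value

$$F_v\bigl(X_0,a_0,F_v(X_1,a_1,\dots F_v(X_{k-1},a_{k-1},0)\dots)\bigr).$$

Let $G_v(X)$ be the least value of a route from $X$. If a route exists, the minimum is attained, since by (F1) cutting out a cycle cannot increase the value. The definition, (U1) and (F1) give:

- **(G1)** $G_v=0$ at goal states, and $G_v(X)=\min_a F_v(X,a,G_v(Xa))$ elsewhere.
- **(G2)** $G_v(X)=G_v(X^u)\ge d(X)$. Moreover, $G_v(X)$ is non-decreasing in $v$ and reads $v$ only at rank $r(X)+1$.

Our invariant is $v\le G_v$. The first lemma says that it makes the deleted term inactive, so that the search is an ordinary A* computation of $G_v$.

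**Lemma 1.** *Suppose that $v\le G_v$ and the heuristic is consistent. Then ComputePath halts with $g(X_p)=G_v(X_p)$. If this value is finite, the $act$ pointers trace a route from $X_p$, and every non-goal state $X$ on it satisfies*

$$g(X)=G_v(X)=F_v(X,a,G_v(Xa)),\qquad a=act(X).$$

*Proof.* Write $F$ and $G$ for $F_v$ and $G_v$. Initially $g\ge G$. While this holds, line 5 has $v(Xa)\le G(Xa)=G(Z)\le g(Z)$. Hence $q=F(X,a,g(Z))$ by (F2), and $q\ge G(X)$ by (G1). So $g\ge G$ throughout, and line 5 always computes $F$.

We claim that whenever line 2 is evaluated, every node $X$ satisfies

$$g(X)=G(X)\quad\text{or}\quad \mu\le G(X)+heur(X). \tag{4}$$

This is clear if $X$ is a goal or $G(X)=\infty$. For the other nodes, use induction on the finitely many values of $G$. Choose $a$ attaining the minimum in (G1), and let $Z=(Xa)^u$. Then $G(Z)+c(X,a)\le G(X)$, so (4) holds for $Z$. If $g(Z)=G(Z)$ and $Z\notin OPEN$, then $Z$ has been expanded with its present value, and $g(X)\le F(X,a,G(Z))=G(X)$. In every other case,

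$$\mu\le G(Z)+heur(Z)\le G(X)+heur(X).$$

This proves (4).

By (4), a node with finite heuristic and $g+heur\le\mu$ has $g=G$. This applies to each node removed on line 3. Such a node is therefore never reinserted, and the loop ends. It also applies to $X_p^u$ when the loop ends.

Finally, suppose a non-goal node has $g(X)=G(X)<\infty$. Its pointer $a$ was set while $Z=(Xa)^u$ was expanded. Thus $g(Z)=G(Z)$ and $G(X)=F(X,a,G(Z))>G(Z)$. Repeating this from $Z$ must reach a goal, and gives the route. ∎

An update therefore raises some estimates to $G_v$, and this can only raise $G_v$.

**Lemma 2.** *With consistent heuristics and initial estimates satisfying (I1) and (I2), no iteration lowers $v$, and between iterations every $X$ satisfies*

$$v(X)\le v(X^u)\le G_v(X).$$

*Proof.* Initially this follows from (I1), (I2) and (G2). Suppose it holds for $v$, and an iteration produces $v'$. By Lemma 1, every value written is the value of $G_v$ at that state. Hence $v\le v'\le G_v\le G_{v'}$. If $X$ is written, then $v'(X)=v'(X^u)$. If it is not, then $v'(X)=v(X)\le v(X^u)\le v'(X^u)$. ∎

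The invariant also supplies all the upper bounds we need, with no further reference to the algorithm.

**Lemma 3.** *Suppose that $v\le G_v$. Let $w\ge0$ satisfy, at every non-goal state $X$,*

$$w(X)\ge\min_a Q_w\bigl(X^u,a,w(Xa)\bigr). \tag{5}$$

*Then $v\le w$.*

*Proof.* We show that $G_v\le w$. If not, consider the states with $G_v(X)>w(X)$ that have the largest rank, and choose one with the smallest $w(X)$. It is not a goal, and $w(X)<\infty$. By (5), (F2) and (F1), some action $a$ has

$$w(X)\ge F_w(X,a,w(Xa))>w(Xa).$$

Our choice of $X$ gives $G_v(Xa)\le w(Xa)$. It also gives $v\le G_v\le w$ at rank $r(X)+1$. Therefore

$$G_v(X)\le F_v(X,a,G_v(Xa))\le F_w(X,a,w(Xa))\le w(X),$$

a contradiction. ∎

We can now prove termination. An iteration repairs its pivot, and it can undo earlier repairs only at lower ranks.

**Theorem 1** ([1, Theorem 6]). *In the model of Section 2, suppose that the heuristics are consistent and that (I1) and (I2) hold. Then PPCP terminates, however the violators are chosen. At termination,*

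$$\text{cost of } besta\ \le\ v(X_{\rm start})\ \le\ v^u(X_{\rm start}).$$

*Proof.* Call a non-goal state $X$ *settled* if $v(X)=\infty$, or if $a=besta(X)$ is defined and

$$v(X)\ge F_v(X,a,G_v(Xa)).$$

*A settled state is not a violator.* This is clear if $v(X)=\infty$. Otherwise it suffices to show $E(X)\le F_v(X,a,G_v(Xa))$. Lemma 2 gives $v(Xa)\le G_v(Xa)$. If $Xa$ is the only successor, the inequality follows from (F1). If there are others, it follows term by term from (U2) and $v(Y)\le v(Y^u)$.

*Termination.* An iteration whose pivot has rank $k$ writes only at rank $k$. By (F1) and (G2), it leaves $F_v$ and $G_v$ unchanged at all ranks $\ge k$. By Lemma 1 or line 7, the pivot and every state whose pointer is written are then settled. Any other settled state of rank $\ge k$ keeps its pointer and does not lose value, so it stays settled.

Let $n_j$ count the unsettled non-goal states of rank $j$. Every pivot after the first is a violator, and hence is unsettled when chosen. Its iteration lowers $n_k$ and raises no $n_j$ with $j>k$. Thus $(n_m,\dots,n_0)$ decreases lexicographically, and the algorithm stops.

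*The first bound.* We may assume $v(X_{\rm start})<\infty$. No violator remains. So a non-goal state on the policy with finite value has a pointer and satisfies $v(X)\ge E(X)$, and its successors also have finite values. Applying this along an execution $X_0,X_1,\dots$, stopped at the goal, gives

$$v(X_{\rm start})\ge\mathbb E\bigl[\text{cost of the first } n \text{ steps}+v(X_n)\bigr].$$

Use $v\ge0$ and let $n\to\infty$.

*The second bound.* Equation (3) shows that $v^u(X)=v^u(X^u)$, so $v^u(X^ua)=v^u(Xa)$ by (U1). Hence $w=v^u$ satisfies (5), and Lemmas 2 and 3 apply. ∎

For optimality, we obtain another solution of (5) from an optimal policy that is unaffected by forgetting.

**Theorem 2** ([1, Theorem 7]). *Under the assumptions of Theorem 1, suppose that the preferences are clear. Suppose also that there is an optimal policy $\rho^*$ such that, at no state $Z$ on $\rho^*$, the action $\rho^*(Z)$ is controlled by a variable known at $Z$ to equal $b$. Then the policy returned by PPCP is optimal, and its cost is $v(X_{\rm start})$.*

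*Proof.* By Theorem 1, it suffices to show $v(X_{\rm start})\le v^*(X_{\rm start})$. We may assume that the right side is finite. Put

$$w(X)=\min\{v^*(Z): Z\text{ is on }\rho^*,\ Z^u=X^u\}.$$

Let $X$ be a non-goal state with $w(X)<\infty$. Let $Z$ attain the minimum, and let $a=\rho^*(Z)$. By hypothesis, no variable controlling $a$ is erased in passing from $Z$ to $Z^u=X^u$. So (U1) and (U2) match the successors of $X^u$ with the successors $Y$ of $Z$, preserving probabilities, costs and $w$-values. Each such $Y$ is on $\rho^*$, so $w(Y)\le v^*(Y)$. Therefore

$$
\begin{aligned}
Q_w(X^u,a,w(Xa))&\le Q_{v^*}(Z,a,v^*(Za))\\
&=\sum_Y P_{Z,a}(Y)\bigl(c(Z,a,Y)+v^*(Y)\bigr)=v^*(Z)=w(X).
\end{aligned}
$$

The first equality is Definition 1 and the second is (1). Thus $w$ satisfies (5), and Lemmas 2 and 3 give $v(X_{\rm start})\le w(X_{\rm start})\le v^*(X_{\rm start})$. ∎

## 5. Extensions and optimizations

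### 5.1. Remembering some preferred values

Section 6.1 of [1] proposes to let the search remember a chosen set $M$ of variables. To cover this, let $X^u$ erase the value $b$ only from variables outside $M$. Take as nodes the states $[S;H]$ in which $H$ is obtained from $H(X_p^u)$ by setting any subset of the unknown variables of $M$ to $b$.

These nodes have the pivot's rank and are closed under $X\mapsto(Xa)^u$. Facts (U1) and (U2) still hold, so the proofs apply unchanged, with (3) and (I2) read in the new sense. The condition on $\rho^*$ is now needed only for variables outside $M$.

If $M$ contains every variable, that condition and (I2) are vacuous. Clear preferences, (I1) and consistent heuristics then give optimality. This is the guarantee that [1, Theorem 1] states for full-memory search. The pseudocode there differs in bookkeeping, and our statement concerns Fig. 1.

### 5.2. Moving the pivot up the policy

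The experiments in [1] replace a violator by an ancestor joined to it by deterministic transitions. More generally, define the *walk* of a state by following $besta$ pointers and preferred successors. Allow as a pivot any state whose walk contains a violator.

Call a state *closed* if its walk contains no unsettled non-goal state. A pivot of rank $k$ is not closed when it is chosen. After its iteration it is closed, as is every state whose pointer was written or erased. A closed state of rank $\ge k$ stays closed, since its walk is unchanged until it meets one of those states, and settled states of rank $\ge k$ stay settled.

Counting the states that are not closed proves termination as before. The rest of the proof does not depend on the choice of pivots, so both theorems hold for this variant.

## 6. Related work

The algorithm, Definition 1, the function $v^u$ and the two theorems are due to Likhachev and Stentz [1,2,3]. Several of our steps have counterparts in their outline. Lemma 1 corresponds to Theorems 2 and 3 of [1]. The comparison of $E$ with $F$ corresponds to Theorem 4. The monotonicity of $v$ and the bound $v\le v^u$ form Theorem 5.

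The difference lies in how these facts are obtained and used. The search values in [1] are defined by a fixpoint equation that reads estimates of the pivot's own rank. Termination is argued from a positive lower bound on every increase in $v$. That bound needs an argument beyond finiteness of the state space, since value iteration on a finite problem can increase forever in shrinking steps. Replacing $Q$ by $F$ removes both the dependence within a rank and the need to measure increases. Monotonicity then takes one line, and one static comparison proves both upper bounds.

The underlying techniques are classical. The argument for (4) is the usual one for A* [5]. Knuth [6] extended Dijkstra's algorithm to monotone cost functions that dominate their arguments, and Felzenszwalb and McAllester [7] added heuristics. Ordering belief states by accumulated information underlies the dynamic programs of Polychronopoulos and Tsitsiklis [8]. Solving the components of a decision process in order is the idea of topological value iteration [9]. We use such an order only in the analysis, since PPCP may visit ranks in any order. The invariant $v\le G_v$ is an analogue of the monotone lower bounds used in find-and-revise algorithms [10].

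Later work extends PPCP to approximate preferences [11] and gives a faster variant with bounded suboptimality [12]. Our theorems do not cover those algorithms.

## 7. Discussion and conclusions

The proof separates the roles of the assumptions. Condition (I1) starts the invariant $v\le G_v$. Condition (I2) ensures that the forgetful search repairs the violations that the main loop detects, and Section 4.2 shows that it cannot be omitted. Once (I1) is granted, clear preferences are used only in one equality in the proof of Theorem 2. Termination and the cost bound therefore hold for any designation of preferred values.

The counting argument also bounds the number of iterations by $\prod_{k=0}^m(N_k+1)$, where $N_k$ is the number of belief states of rank $k$. This is far too large to explain the speed reported in [1]. It would be useful to identify classes of problems and rules for choosing pivots that admit much smaller bounds.
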